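\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TP}{\widehat{\mathrm{TP}}}
\newcommand{\TM}{\widehat{\mathrm{TM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\bf Sharp Variance Thresholds for Profile and Globe Tests with Gaussian Bivariate Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The profile and globe tests of Yang et al.\ (2019) compare two mean surfaces along estimated marginal principal components, dividing each squared score by its sample variance. We determine how small the retained variances may be. We consider two fully observed Gaussian samples of equal size, with a common covariance, $n$ degrees of freedom and fixed numbers of components. Suppose that the leading marginal eigenvalues are well separated, that each retained variance is at least a fraction $\epsilon_n$ of the total, and that the variance discarded at the second stage is at most a constant times the last one retained. Then a block of the globe statistic with $K\ge2$ components is uniformly asymptotically chi-square if and only if $n^{K/(K-1)}\epsilon_n\to\infty$. If this product tends to zero, an explicit example sends the null rejection probability to one at every fixed critical value. The corresponding threshold for a term of the profile statistic is $n^{-2}$. With only one component in total, the globe test needs no condition on the covariance: its worst-case size at nominal level $\alpha$ is $\alpha+\Theta(1/n)$. The analogous one-component test for trivariate data has worst-case size one at every sample size.
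\end{abstract}

\noindent{\it Keywords:} Bivariate functional data; Globe test; Lower bound; Profile test; Uniform validity.

\section{INTRODUCTION}\label{sec1}

A bivariate functional observation is a random surface $X(s,t)$ whose arguments play different roles, such as station and day in precipitation records. Marginal functional principal component analysis (FPCA) reduces such a surface in two stages (Park and Staicu, 2015; Chen et al., 2017). It extracts $J$ eigenfunctions in $s$ from the covariance integrated over $t$, and then $K_j$ eigenfunctions in $t$ from the $j$th score curve. Yang et al.\ (2019) built two tests of equal means on this reduction. The profile test uses the first-stage scores at a fixed $t^*$, and the globe test uses the second-stage scores. Both divide each squared score by an estimated variance and refer the sum to a chi-square law.

This division gives a component the same weight however little variance it carries. Small variances are easy to meet. A profile test is meant to be run at every $t^*$, including those at which a leading temporal pattern crosses zero, and the eigenvalues of a smooth score curve fall quickly. A limit theorem for a fixed covariance does not say how small is too small for a given sample size.

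For curves, tests on estimated principal components were studied by Benko et al.\ (2009) and Horv\'ath et al.\ (2013), and by Fremdt et al.\ (2014) with a growing number of components. For surfaces, the closest works besides Yang et al.\ (2019) are the following two. Lynch and Chen (2018) showed that estimating marginal eigenfunctions changes the null law of a test for correlation between scores. Koner et al.\ (2021) showed that it leaves the null limit of a projection test for the mean unchanged. Both keep the covariance fixed. Paindaveine et al.\ (2020) let the covariance vary with the sample size, but they study tests about an eigenvector when an eigengap closes. We know of no earlier sharp condition for uniform validity of tests based on two-stage FPCA.

We make three contributions. All concern balanced, fully observed Gaussian samples with a common covariance, $n$ degrees of freedom, and fixed $J$ and $K_j$.

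First, we find the exact order of the smallest admissible variance, assuming separated marginal eigenvalues and, for the globe test, a bound on the discarded variance. It is $n^{-2}$ for a term of the profile statistic and $n^{-K/(K-1)}$ for a block of $K\ge2$ terms of the globe statistic. Below these orders no fixed critical value controls the size, even when the first marginal component explains 99\% of the variance.

Second, we treat sums over $J\ge2$ independent score curves. Under the same assumptions their chi-square limits have threshold $n^{-1}$, provided, for the globe statistic, that some $K_j\ge2$.

Third, we show that the globe test with $J=K_1=1$ needs no eigengap or other condition on the covariance. We give a dimension-free bound on its size whose excess over the nominal level has the optimal order. Yang et al.\ (2019) propose trivariate data as the next step, and we show that no such bound survives that step.

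Section~\ref{sec2} sets out the model. Sections~\ref{sec3} and~\ref{sec4} state the results for the two tests, Section~\ref{sec5} gives the examples behind the lower bounds, and Section~\ref{sec6} discusses their scope. All proofs are in the Supplementary Material at the end.

\section{MODEL AND DATA STRUCTURE}\label{sec2}

We observe two independent samples of $n_1=n_2$ continuous Gaussian surfaces on $[0,1]^2$. They have the same mean and the same covariance $C\neq0$. Put $n=n_1+n_2-2$, and let $X$ be a centered Gaussian surface with covariance $C$. After an orthogonal transformation of the observations,
\[
\sqrt{n_1/2}\,\big(\overline X^{(1)}-\overline X^{(2)}\big)=X_0,
\qquad
\text{pooled sample covariance}=\frac1n\sum_{i=1}^nX_i\otimes X_i ,
\]
where $X_0,X_1,\dots,X_n$ are independent copies of $X$.

We identify a surface with its integral operator, so that $(X^*\psi)(t)=\int X(s,t)\psi(s)\,ds$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a curve or surface, and the operator norm of a covariance operator or matrix. The marginal covariance $G=\E XX^*$ has eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and eigenfunctions $\psi_j$. The score curve $\xi_j=X^*\psi_j$ has variance function $\lambda_j(t)$, and its covariance has eigenvalues $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ and eigenfunctions $\phi_{jk}$.

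Let $(\wh\nu_j,\wh\psi_j)$ be the eigenpairs of $\wh G=n^{-1}\sum_{i=1}^nX_iX_i^*$. Let $\wh\lambda_j(t)$ and $(\wh\lambda_{jk},\wh\phi_{jk})$ be the variance function and eigenpairs of $n^{-1}\sum_{i=1}^n(X_i^*\wh\psi_j)\otimes(X_i^*\wh\psi_j)$. Ties are broken by any measurable rule based on $X_1,\dots,X_n$. The two statistics are
\begin{align*}
\TP(t^*)&=\sum_{j=1}^JS_j, & S_j&=\frac{\{(X_0^*\wh\psi_j)(t^*)\}^2}{\wh\lambda_j(t^*)},\\
\TM&=\sum_{j=1}^JT_j, & T_j&=\sum_{k=1}^{K_j}\frac{\ip{X_0}{\wh\psi_j\otimes\wh\phi_{jk}}^2}{\wh\lambda_{jk}} .
\end{align*}
A term with zero divisor is set to zero. These are the statistics of Yang et al.\ (2019) for fully observed surfaces, apart from a factor $(n+2)/n$ in $\TP$. We call $T_j$ the $j$th \emph{block}.

Let $\mathcal C_n$ be a sequence of classes of covariances. A statistic $T$ is \emph{uniformly $\chi^2_d$} on $\mathcal C_n$ if
\[
\sup_{C\in\mathcal C_n}\ \sup_c\ \big|\PP_C(T\le c)-\PP(\chi^2_d\le c)\big|\to0 .
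\]
It \emph{breaks down} on $\mathcal C_n$ if $\sup_{C\in\mathcal C_n}\PP_C(T>c)\to1$ for every fixed $c$. Throughout, $J$, the $K_j$ and $t^*$ are fixed, and $0<\epsilon_n\to0$.

\section{Profile test of bivariate functional data}\label{sec3}

Fix $0<\gamma<2/\{J(J+1)\}$. We use the following conditions.

\begin{assumption}\label{a1}
$\nu_j-\nu_{j+1}\ge\gamma\,\E\|X\|^2$ for $j\le J$.
\end{assumption}

\begin{assumption}\label{a2}
$\lambda_j(t^*)\ge\epsilon\,\E\|X(\cdot,t^*)\|^2>0$ for $j\le J$.
\end{assumption}

Assumption~\ref{a1} makes the first stage uniformly root-$n$ consistent. It cannot hold for $\gamma>2/\{J(J+1)\}$, so only the endpoint has been excluded. Assumption~\ref{a2} introduces the quantity whose critical order we seek. Let $\mathcal P(\epsilon)$ be the class of covariances satisfying both. Let $\mathcal P^0(\epsilon)$ be the subclass in which $\xi_1,\dots,\xi_J$ are independent.

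\begin{theorem}\label{t1}
Fix $j\le J$.
\begin{enumerate}
\item[(i)] If $n^2\epsilon_n\to\infty$, then $S_j$ is uniformly $\chi^2_1$ on $\mathcal P(\epsilon_n)$.
\item[(ii)] Otherwise $S_j$ is not uniformly $\chi^2_1$, even on $\mathcal P^0(\epsilon_n)$.
\item[(iii)] If $n^2\epsilon_n\to0$, then $S_j$ and $\TP(t^*)$ break down on $\mathcal P^0(\epsilon_n)$.
\end{enumerate}
\end{theorem}

Part (i) goes beyond the range in which the scores are estimated accurately. The error in $\wh\psi_j$ can add a relative variance of order $n^{-1}$. Between $n^{-2}$ and $n^{-1}$ the estimated score may therefore consist almost entirely of estimation error, yet it is still studentized correctly.

\begin{remark}\rm
For $J\ge2$, some condition such as independence is needed for the sums to be chi-square, even with a fixed covariance. Take $X=x(2e_1\otimes f_1+e_2\otimes f_2)$ with $x\sim N(0,1)$, orthonormal pairs $e_1,e_2$ and $f_1,f_2$, and $f_1(t^*)f_2(t^*)\ne0$. With $J=2$ and $K_1=K_2=1$, both statistics tend to $2\chi_1^2$. Yang et al.\ (2019) do not list such a condition. That marginal scores can be correlated is well known (Chen et al., 2017; Lynch and Chen, 2018). The lower bounds in Theorems~\ref{t1}--\ref{t3} hold with this effect excluded.
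\end{remark}

\section{Globe test of bivariate functional data}\label{sec4}

Fix $L>0$. For the globe test we replace Assumption~\ref{a2} by two conditions.

\begin{assumption}\label{a3}
$\sum_{k>K_j}\lambda_{jk}\le L\lambda_{jK_j}$ for $j\le J$.
\end{assumption}

\begin{assumption}\label{a4}
$\lambda_{jK_j}\ge\epsilon\,\E\|X\|^2$ for $j\le J$.
\end{assumption}

Assumption~\ref{a3} limits the variance discarded at the second stage. No gap between second-stage eigenvalues is required. Let $\mathcal G(\epsilon)$ be the class defined by Assumptions~\ref{a1}, \ref{a3} and~\ref{a4}, and let $\mathcal G^0(\epsilon)$ be the subclass in which $\xi_1,\dots,\xi_J$ are independent.

\begin{theorem}\label{t2}
Fix $j\le J$ and suppose that $K=K_j\ge2$.
\begin{enumerate}
\item[(i)] If $n^{K/(K-1)}\epsilon_n\to\infty$, then $T_j$ is uniformly $\chi^2_K$ on $\mathcal G(\epsilon_n)$.
\item[(ii)] Otherwise $T_j$ is not uniformly $\chi^2_K$, even on $\mathcal G^0(\epsilon_n)$.
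\item[(iii)] If $n^{K/(K-1)}\epsilon_n\to0$, then $T_j$ and $\TM$ break down on $\mathcal G^0(\epsilon_n)$.
\end{enumerate}
If $K_j=1$, the conclusion of (i) holds for every sequence $\epsilon_n$.
\end{theorem}

The thresholds for two, three and four components are thus $n^{-2}$, $n^{-3/2}$ and $n^{-4/3}$. For $J=1$, Theorems~\ref{t1} and~\ref{t2} concern the test statistics themselves. For $J\ge2$, if every block is above its threshold, a Bonferroni combination of the blocks has uniform asymptotic level without any independence. The chi-square limit of the sum requires more.

\begin{theorem}\label{t3}
Let $J\ge2$. Then $\TP(t^*)$ is uniformly $\chi_J^2$ on $\mathcal P^0(\epsilon_n)$ if and only if $n\epsilon_n\to\infty$. If also $\max_jK_j\ge2$, then $\TM$ is uniformly $\chi^2_D$ on $\mathcal G^0(\epsilon_n)$, with $D=\sum_jK_j$, if and only if $n\epsilon_n\to\infty$.
\end{theorem}

Theorem~\ref{t2} singles out the one-component test. For that test all conditions on the covariance can be dropped. Let $\Phi$ be the standard normal distribution function and $t_n$ a Student variable.

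\begin{theorem}\label{t4}
Let $J=K_1=1$, $n\ge2$ and $0<\alpha<1$. Put $z=\Phi^{-1}(1-\alpha/2)$ and $\kappa=2z\Phi'(z)/\alpha$. With the supremum taken over all covariances,
\[
\PP(|t_n|>z)\ \le\ \sup_C\PP_C(\TM>z^2)\ \le\ \alpha\exp\Big\{\kappa\Big(1-\sqrt{1-1/n}\Big)+\frac{\kappa^2}{4n}\Big\}.
\]
\end{theorem}

For fixed $\alpha$, both sides are $\alpha+\Theta(1/n)$. For $n_1=n_2=50$ and $\alpha=0.05$, the worst-case size lies between $0.0528$ and $0.0541$. The result is not a consequence of consistency, because neither $\wh\psi_1$ nor $\wh\phi_{11}$ need be close to a fixed function.

Now consider trivariate data $X(s,t,u)$ in the same Gaussian model. Let $\wh\psi$ be the leading sample marginal eigenfunction in $s$. Let $\wh\phi$ be the leading marginal eigenfunction in $t$ of the resulting score surfaces. Let $(\wh\lambda,\wh\theta)$ be the leading eigenpair of the resulting score curves in $u$. The one-component statistic is $\TM_3=\ip{X_0}{\wh\psi\otimes\wh\phi\otimes\wh\theta}^2/\wh\lambda$.

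\begin{theorem}\label{t5}
For every $n\ge2$ and every $c<\infty$, $\sup_C\PP_C(\TM_3>c)=1$, where the supremum is over all trivariate covariances.
\end{theorem}

\section{Examples}\label{sec5}

Functions denoted by $e$, $f$ or $g$ below are continuous, and each of the three families is orthonormal. Variables denoted by $x$, $y$ or $z$ are independent $N(0,1)$. Finitely many continuous orthonormal functions can be given any prescribed values at $t^*$, by means of a narrow spike.

\begin{example}\label{e1}
A weak chain and a rough station effect.
\end{example}
Let $K\ge2$ and $p=n^2$. Fix a small $\beta>0$, and let $\delta_2,\dots,\delta_K>0$ tend to zero with $n$. Put
\begin{equation}\label{ex}
X=e_0\otimes\xi+e_1\otimes\eta+h\otimes\omega ,
\end{equation}
where $\omega=f_1+f_2$ and
\[
\xi=x_1f_1+\sum_{k=2}^K\delta_kx_kf_k,\qquad
\eta=\beta\Big(yf_1+\sum_{k=2}^{K-1}x_kf_{k+1}\Big),\qquad
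h=\frac{\beta}{\sqrt p}\sum_{r=1}^pz_re_{r+1}.
\]
Since $\E\ip\xi\eta=0$, the marginal covariance is diagonal in the functions $e_r$. Its leading eigenfunction is $e_0$, with eigenvalue $1+o(1)$, and its other eigenvalues sum to $(K+1)\beta^2$. The retained scores are independent, with variances $1,\delta_2^2,\dots,\delta_K^2$.

Two effects combine here. First, $\wh\psi_1$ partly fits the realizations of $h$ in the sample. This shifts the scores of $X_1,\dots,X_n$ by order $n^{-1}$, but not the score of $X_0$. The effect rests on the near orthogonality of high-dimensional noise (Hall et al., 2005) and is related to the gap between in-sample and predicted scores described by Lee et al.\ (2010).

Second, $\wh\psi_1$ has a coefficient of order $n^{-1/2}$ on $e_1$, which moves part of $x_k$ from $f_k$ to $f_{k+1}$. If all $\delta_k$ have order $\delta\ll n^{-1/2}$, the loading matrix resembles a Jordan block, with smallest singular value of order $\delta^{K-1}n^{(K-2)/2}$. This sensitivity of Jordan blocks is classical (Trefethen and Embree, 2005). The singular value meets $n^{-1}$ when $\delta^2=n^{-K/(K-1)}$.

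\begin{example}\label{e2}
Leakage between blocks.
\end{example}
Let $X=\sum_{m\le J}e_m\otimes\xi_m$. The $\xi_m$ are independent, $\xi_m$ has rank $K_m$ and $\E\|\xi_m\|^2=J+1-m$, and all its nonzero eigenvalues after the first equal $c_1/n$. Choose $j$ with $K_j=K=\max_mK_m\ge2$, and choose $l\ne j$. Give $\xi_j$ the eigenfunctions $f_1,\dots,f_K$. Give $\xi_l$ eigenfunctions in their span, the first being $(f_1+f_2)/\sqrt2$. Each remaining $\xi_m$ uses new orthonormal functions.

\begin{example}\label{e3}
Three stages that select the smallest sample variance.
\end{example}
For integers $p,q\ge2$, let
\[
X(s,t,u)=\sum_{a\le p}e_a(s)\Big\{x_af_0(t)g_a(u)+\sqrt{2/q}\sum_{b\le p,\ b\ne a}\ \sum_{r\le q}x_bf_{br}(t)g_{abr}(u)\Big\}.
\]

\section{Discussion}\label{sec6}

The lower bounds apply to any larger model that contains the examples, such as one allowing unequal covariances or non-Gaussian surfaces. The matching upper bounds are proved only for the model of Section~\ref{sec2}. Our classes impose no uniform smoothness or sup-norm bound, and the term $h$ in Example~\ref{e1} uses this freedom. We have not determined the thresholds over smoothness classes.

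The numbers of components are fixed here, as in the limit theorems of Yang et al.\ (2019), who choose them in practice by a 90\% variance rule. In Example~\ref{e1} with small $\beta$, that rule selects $J=1$ with probability tending to one, so the breakdown of the profile test also occurs with the rule in place. At the second stage the rule would select $K_1=1$. The breakdown of the globe test therefore concerns a prespecified $K$.

The obstruction belongs to these statistics and not to the testing problem. In the Gaussian model, Hotelling's test is exact on any nondegenerate set of directions computed from the total, rather than the within-sample, covariance (L\"auter et al., 1998). Finally, we do not know whether the lower bound in Theorem~\ref{t4} is the exact worst case.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{S.1\quad Three lemmas}

To prove a uniform limit it suffices to treat an arbitrary sequence of covariances from the given classes. All laws may therefore depend on $n$. We use the following consequence of Koltchinskii and Lounici (2017). If $\wh\Sigma$ is the second moment operator of $m$ independent $N(0,\Sigma)$ elements of a separable Hilbert space, then, with an absolute constant $c$,
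\begin{equation}\label{KL}
\E\|\wh\Sigma-\Sigma\|\le c\Big\{\sqrt{\|\Sigma\|\tr\Sigma/m}+\tr\Sigma/m\Big\}.
\end{equation}

\begin{lemma}\label{l1}
Suppose that Assumption~\ref{a1} holds and $j\le J$. Let $Q$ be the inverse of $\nu_j-G$ on $\psi_j^\perp$, with $Q\psi_j=0$, and put $\Delta=Q(\wh G-G)\psi_j$. Choose the sign so that $\ip{\wh\psi_j}{\psi_j}\ge0$. Then $\|\Delta\|=O_P(n^{-1/2})$ and $\|\wh\psi_j-\psi_j-\Delta\|=O_P(n^{-1})$.
\end{lemma}

\noindent{\it Proof.} This is the standard perturbation expansion. Rescale so that $\E\|X\|^2=1$, and put $W=\wh G-G$. Bounding the operator norm by the Hilbert--Schmidt norm gives $\E\|W\|^2\le\E\|X\|^4/n\le3/n$. The eigenequation gives
\[
\wh\psi_j-\ip{\wh\psi_j}{\psi_j}\psi_j=Q\{W-(\wh\nu_j-\nu_j)\}\wh\psi_j .
\]
As $\|Q\|\le1/\gamma$ and $|\wh\nu_j-\nu_j|\le\|W\|$, we get $\|\wh\psi_j-\psi_j\|=O_P(n^{-1/2})$. Replace $\wh\psi_j$ by $\psi_j$ on the right, and use $1-\ip{\wh\psi_j}{\psi_j}=\|\wh\psi_j-\psi_j\|^2/2$. \qed

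\begin{lemma}\label{l2}
Let $V\sim N(0,I_K)$ and a centered Hilbert space element $U$ be jointly Gaussian, with $\E\|U\|^2\le1$. For a pair $(a,u)$, let $\sigma^2$ be the variance of $\ip aV+\ip uU$, and let $\wh\sigma^2$ be its mean square over $n$ independent copies. If $B_n=o_P(\sqrt n)$, there is $\iota_n=o_P(1)$ such that
\[
|\wh\sigma^2-\sigma^2|\le\iota_n\max(\sigma^2,\wh\sigma^2)
\]
simultaneously for all pairs with $\|u\|\le B_n\max(\sigma,\wh\sigma)$.
\end{lemma}

\noindent{\it Proof.} Choose a deterministic $1\le r=o(n)$ with $\PP(B_n^2\le r)\to1$. Let $\Sigma$ be the covariance of $(V,U)$, and let $\Pi$ be the projection onto the second coordinate. The operator $\Sigma+\Pi/r$ is boundedly invertible, since $|a|\le\sigma+\|u\|$. The covariance of $(\Sigma+\Pi/r)^{-1/2}(V,U)$ has norm at most one. Apply the min--max principle on the subspace $a=0$, which has codimension $K$. It shows that the $(K+k)$th eigenvalue of this covariance is at most $r$ times the $k$th eigenvalue of the covariance of $U$. Its trace is therefore at most $K+r$. By \eqref{KL},
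\[
|\wh\sigma^2-\sigma^2|\le o_P(1)\,(\sigma^2+\|u\|^2/r)
\]
simultaneously for all pairs, which proves the claim. \qed

\begin{lemma}\label{l3}
Let $A_n$ be a deterministic invertible $K\times K$ matrix. Let $\Xi_n$ be the average of $n$ independent copies of a random $K\times K$ matrix whose entries are centered quadratic forms in one Gaussian element. Then $|\det A_n|/|\det(A_n+\Xi_n)|=O_P(1)$.
\end{lemma}

\noindent{\it Proof.} The entries of one summand span a space of random variables of dimension $m\le K^2$. Expanding them in an orthonormal basis gives $\Xi_n=\sum_{a\le m}\zeta_{na}B_{na}$ with deterministic matrices $B_{na}$. Here $\zeta_n$ is $n^{-1/2}$ times a sum of independent, identically distributed, centered vectors with identity covariance. A centered Gaussian quadratic form of unit variance has fourth moment at most $15$.

Every subsequence thus has a further subsequence along which $m$ is constant and $\zeta_n\to N(0,I_m)$ in law, by Lyapunov's theorem. We may also assume that the polynomial $\zeta\mapsto\det(A_n+\sum_a\zeta_aB_{na})$, divided by its largest absolute coefficient, converges to a nonzero polynomial. That coefficient is at least $|\det A_n|$. A nonzero polynomial in a standard normal vector is almost surely nonzero, and tightness follows. \qed

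\subsection*{S.2\quad Proof of part (i) of Theorems~\ref{t1} and~\ref{t2}}

Rescale so that $\E\|X\|^2=1$, and drop the index $j$.

\medskip\noindent{\it Globe test.} Put $V_k=\ip\xi{\phi_k}/\sqrt{\lambda_k}$ for $k\le K$, so that $V\sim N(0,I_K)$. For a curve $\psi'$, define a $K\times K$ matrix by
\[
N(\psi')_{lk}=\E\{V_l\ip X{\psi'\otimes\phi_k}\}.
\]
The map $N$ is linear, $\|N(\psi')\|\le\|\psi'\|$, and $N(\psi)=A:=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_K})$. By Lemma~\ref{l1},
\begin{equation}\label{N}
N(\wh\psi)=A+\Xi+O_P(n^{-1}),\qquad \Xi=N(\Delta),\qquad\|\Xi\|=O_P(n^{-1/2}).
\end{equation}
The matrix $\Xi$ has the form required in Lemma~\ref{l3}. Let $s$ be the smallest singular value of $N(\wh\psi)$. We claim that
\begin{equation}\label{s}
\frac{\sqrt{\lambda_K}+n^{-1/2}}{s}=O_P(q_n),\qquad q_n=\{1+(n\lambda_K)^{-1/2}\}^{K-1}=o(\sqrt n).
\end{equation}

Assumptions~\ref{a1} and~\ref{a3} give $\gamma\le\nu\le(K+L)\lambda_1$, so $\lambda_1$ is bounded below. This settles \eqref{s} for $K=1$. For $K\ge2$, we have $q_n=o(\sqrt n)$ because $n^K\lambda_K^{K-1}\to\infty$. The $k$th singular value of $A+\Xi$ is at most $\sqrt{\lambda_k}+\|\Xi\|$, and the product of all of them is $|\det(A+\Xi)|$. By Lemma~\ref{l3}, the smallest one, $s'$, satisfies
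\[
\frac1{s'}\le\frac{O_P(1)}{\sqrt{\lambda_K}}\prod_{k=1}^{K-1}\Big(1+\frac{\|\Xi\|}{\sqrt{\lambda_k}}\Big)
\le O_P(1)\,\frac{\{1+(n\lambda_K)^{-1/2}\}^{K-2}}{\sqrt{\lambda_K}} ,
\]
since the factor with $k=1$ is $O_P(1)$. This is \eqref{s} with $s'$ in place of $s$. In particular $n^{-1}/s'=o_P(1)$, so \eqref{N} gives $s/s'\to1$ in probability. The claim follows.

Let $\xi^\perp$ be the part of $\xi$ orthogonal to $\phi_1,\dots,\phi_K$, and put $U=2^{-1/2}(\xi^\perp/\sqrt{L\lambda_K},\,X)$. Then $\E\|U\|^2\le1$. For every curve $\phi$ we have $\ip X{\wh\psi\otimes\phi}=\ip aV+\ip uU$, where
\[
a_k=\sqrt{\lambda_k}\ip\phi{\phi_k},\qquad u=\sqrt2\,\big(\sqrt{L\lambda_K}\,\phi,\ (\wh\psi-\psi)\otimes\phi\big).
\]
Thus $\|u\|=d\|\phi\|$ with $d=O_P(\sqrt{\lambda_K}+n^{-1/2})$. Write $\sigma(\phi)$ and $\wh\sigma(\phi)$ for the corresponding quantities in Lemma~\ref{l2}. By \eqref{s}, that lemma applies with $B_n=2d/s$. We use it twice.

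On the span of $\phi_1,\dots,\phi_K$, Bessel's inequality gives $\sigma(\phi)\ge s\|\phi\|$. Hence $\wh\sigma(\phi)\ge s\|\phi\|/2$ on this span, with probability tending to one. By the min--max principle,
\begin{equation}\label{lam}
\wh\lambda_K\ge s^2/4 .
\end{equation}
It follows that $\wh\sigma(\phi)\ge s\|\phi\|/2$ on the span of $\wh\phi_1,\dots,\wh\phi_K$. So $\sigma/\wh\sigma\to1$ in probability, uniformly on this second span.

Given $X_1,\dots,X_n$, the vector of studentized scores $\ip{X_0}{\wh\psi\otimes\wh\phi_k}/\wh\lambda_k^{1/2}$, $k\le K$, is centered normal. We have shown that its conditional covariance tends to $I_K$ in probability. Hence $T_j\to\chi^2_K$ in law.

\medskip\noindent{\it Profile test.} Put $\lambda=\lambda_j(t^*)$, $\tau^2=\E\|X(\cdot,t^*)\|^2$, $V=\xi(t^*)/\sqrt\lambda$ and $U=X(\cdot,t^*)/\tau$. The estimated score corresponds to $a=\sqrt\lambda$ and $u=\tau(\wh\psi-\psi)$. The linear functional $N(\psi')=\E\{V\ip{X(\cdot,t^*)}{\psi'}\}$ has norm at most $\tau$, so
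\[
\sigma\ge|N(\wh\psi)|\ge|\sqrt\lambda+N(\Delta)|-O_P(\tau/n).
\]
Since $\tau/n=o(\sqrt\lambda)$, Lemma~\ref{l3} with $K=1$ gives $1/\sigma=O_P(\lambda^{-1/2})$. Therefore
\begin{equation}\label{prof}
\|u\|/\sigma=O_P\{(n\epsilon_n)^{-1/2}\}=o_P(\sqrt n).
\end{equation}
Lemma~\ref{l2} gives $\wh\sigma/\sigma\to1$ in probability, and $S_j\to\chi_1^2$ in law. \qed

\subsection*{S.3\quad Proof of parts (ii) and (iii) of Theorems~\ref{t1} and~\ref{t2}}

{\it Placing the example at index $j$.} For $J\ge2$, add to \eqref{ex} independent terms $e'_l\otimes\xi_l$ for $l\le J$, $l\neq j$, with $\E\|\xi_l\|^2=(J+1-l)/(J+1-j)$. Build them from new orthonormal functions in both arguments. For the globe test, give $\xi_l$ rank $K_l$ and fixed eigenvalues. For the profile test, give it rank one and an eigenfunction equal to $1$ at $t^*$.

Because $\gamma<2/\{J(J+1)\}$, Assumption~\ref{a1} holds for small fixed $\beta$ and large $n$, with $\psi_j=e_0$. Assumption~\ref{a3} holds trivially, and the first $J$ score curves are independent. The added terms form separate diagonal blocks of $\wh G$. With probability tending to one, $\wh\psi=\wh\psi_j$ therefore lies in the span of $e_0,\dots,e_{p+1}$. We work on this event.

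\medskip\noindent{\it The estimated score curves.} In this subsection a last subscript $i$ refers to the copy $X_i$. Put $a_0=\ip{\wh\psi}{e_0}$, $a_1=\ip{\wh\psi}{e_1}$ and $b_i=\ip{h_i}{\wh\psi}$. Then
\[
Y_i:=X_i^*\wh\psi=a_0\xi_i+a_1\eta_i+b_i\omega\ \in\ \mathcal F:=\operatorname{span}(f_1,\dots,f_K),\qquad 0\le i\le n .
\]
By Lemma~\ref{l1}, $a_0\to1$ in probability and
\[
a_1=\frac{n^{-1}\sum_{i=1}^n\ip{\xi_i}{\eta_i}}{\nu_j-(K-1)\beta^2}+O_P(n^{-1}).
\]
Here $\ip\xi\eta=\beta(x_1y+\sum_{k=3}^K\delta_kx_kx_{k-1})$. So $\sqrt n\,a_1$ has a nondegenerate normal limit, and $1/a_1=O_P(\sqrt n)$.

Use bold letters for vectors indexed by $i=1,\dots,n$, and put $\|\mathbf v\|_n^2=n^{-1}\sum_iv_i^2$. We claim that
\begin{equation}\label{b}
\|n\mathbf b-\beta^2\mathbf x_1\|_n=o_P(1),\qquad nb_0=o_P(1).
\end{equation}
Let $w_i=\ip{Y_i}\omega$. The projection of $\wh\nu_j\wh\psi=n^{-1}\sum_{i=1}^nX_iY_i$ onto the span of $e_2,\dots,e_{p+1}$ is $n^{-1}\sum_{i=1}^nw_ih_i$. Hence
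\[
n\mathbf b=H\mathbf w/\wh\nu_j,\qquad H=(\ip{h_i}{h_l})_{1\le i,l\le n}.
\]
The matrix $H/\beta^2$ is the second moment matrix of $p=n^2$ standard normal vectors in $\mathbb R^n$. By \eqref{KL}, $\|H-\beta^2I_n\|=o_P(1)$. Also $\wh\nu_j\to1$ and $\wh\psi\to e_0$ in probability, and the latter gives $\|\mathbf w-\mathbf x_1\|_n=o_P(1)$. This proves the first half of \eqref{b}. Given $X_1,\dots,X_n$, the variable $b_0$ is centered with variance at most $\beta^2\|\wh\psi-e_0\|^2/p=O_P(n^{-3})$. This proves the second half.

\medskip\noindent{\it The divisors do not vanish.} Let $\mathcal E=\operatorname{span}(\mathbf x_1,\dots,\mathbf x_K,\mathbf y)$. If $\mathbf b\in\mathcal E$, then both $\mathbf w$ and $H\mathbf w$ lie in $\mathcal E$. But $H$ is a nonsingular Wishart matrix independent of $\mathcal E$. For $n\ge2K+2$ it almost surely maps no nonzero vector of $\mathcal E$ into $\mathcal E$. So $\mathbf x_1,\dots,\mathbf x_K,\mathbf y,\mathbf b$ are linearly independent with probability tending to one.

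On this event, suppose that $v=\sum_kv_kf_k$ is orthogonal to $Y_1,\dots,Y_n$. The coefficients of $\mathbf x_1,\mathbf x_K,\mathbf x_{K-1},\dots,\mathbf x_2$ in $(\ip{Y_i}v)_i$, taken in this order, give $v=0$. Thus $Y_1,\dots,Y_n$ span $\mathcal F$.

\medskip\noindent{\it Globe test.} Take $\delta_k^2=c_0(K+1-k)\epsilon_n$, where the constant $c_0$ bounds $\E\|X\|^2$ for large $n$. The covariance then belongs to $\mathcal G^0(\epsilon_n)$ for large $n$. The $\wh\phi_{jk}$, $k\le K$, span $\mathcal F$, so by the Cauchy--Schwarz inequality
\[
T_j=\max_{0\ne v\in\mathcal F}\frac{\ip{Y_0}v^2}{n^{-1}\sum_{i=1}^n\ip{Y_i}v^2}.
\]
Choose
\[
v_1=-\beta^2/n,\qquad v_2=1,\qquad v_{k+1}=-\frac{a_0\delta_k}{a_1\beta}\,v_k\quad(2\le k\le K-1).
\]
The terms in $x_2,\dots,x_{K-1}$ cancel, leaving
\[
n\ip{Y_i}v=\rho\,x_{Ki}-\beta^2(a_0x_{1i}+a_1\beta y_i)+(1-\beta^2/n)\,nb_i ,
\]
where $\rho=na_0\delta_Kv_K$ is independent of $X_0$ and
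\[
|\rho|=\frac{n\,a_0^{K-1}\delta_2\cdots\delta_K}{|a_1\beta|^{K-2}}=O_P\big\{(n^K\epsilon_n^{K-1})^{1/2}\big\}.
\]
Along any subsequence on which $n^K\epsilon_n^{K-1}$ is bounded, \eqref{b} yields
\[
T_j\ge\frac{\{\rho x_{K0}-\beta^2x_{10}+o_P(1)\}^2}{\rho^2+o_P(1)} .
\]
If $n^K\epsilon_n^{K-1}\to0$, then $\rho\to0$ and $T_j\to\infty$ in probability. This proves (iii). For (ii), choose $B$ with $\PP(|\rho|\le B)\ge1/2$ along the subsequence. Conditioning on $\rho$ gives, along that subsequence,
\[
\liminf\PP(T_j>c)\ge\tfrac12\,\PP\{(1+\beta^4/B^2)\chi_1^2>c\}.
\]
The right side exceeds $\PP(\chi^2_K>c)$ for large $c$.

\medskip\noindent{\it Profile test.} Take $K=2$, $\delta_2=n^{-2}$, $f_1(t^*)=M/n$ and $f_2(t^*)=-1$, with a constant $M\ge\beta^2$. Then $\lambda_j(t^*)\ge M^2/n^2$. For large $n$, $\E\|X(\cdot,t^*)\|^2$ is at most a constant $c_0$ that does not depend on $M$. So the covariance belongs to $\mathcal P^0(\epsilon_n)$ when $n$ is large and $n^2\epsilon_n\le M^2/c_0$. Now
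\[
nY_i(t^*)=M(a_0x_{1i}+a_1\beta y_i)-a_0x_{2i}/n-(1-M/n)\,nb_i ,
\]
and \eqref{b} gives
\[
S_j=\frac{M^2x_{10}^2+o_P(1)}{(M-\beta^2)^2+o_P(1)} .
\]
Taking $M=\beta^2$ proves (iii). If $n^2\epsilon_n$ is bounded along a subsequence, take $M>\beta^2$ large enough. The limit is then $\{M/(M-\beta^2)\}^2\chi_1^2$, which proves (ii). \qed

\subsection*{S.4\quad Proof of Theorem~\ref{t3}}

Let $\Gamma_n$ be the conditional covariance, given $X_1,\dots,X_n$, of all the studentized scores in the statistic under consideration.

Suppose that $n\epsilon_n\to\infty$, and rescale so that $\E\|X\|^2=1$. By S.2, the diagonal blocks of $\Gamma_n$ tend to identity matrices. For the globe test, $q_n=O(1)$, so \eqref{s} and \eqref{lam} give $n\wh\lambda_{jK_j}\to\infty$ in probability. Replacing $\wh\psi_j$ by $\psi_j$ in a numerator therefore changes the studentized score by a variable of conditional variance at most $\|\wh\psi_j-\psi_j\|^2/\wh\lambda_{jK_j}=o_P(1)$. For the profile test the same conclusion follows from \eqref{prof}. After the replacement, different blocks are conditionally independent. Thus $\Gamma_n\to I$ in probability, which proves sufficiency.

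Now suppose that $n\epsilon_n$ is bounded along a subsequence, and use Example~\ref{e2} with $c_1$ large. For the profile test, construct it with $K_j=2$ and all other ranks equal to one. In that case set $f_1(t^*)=0$ and $f_2(t^*)=1$, and give the new functions the value $1$ at $t^*$. Along the subsequence, the covariance eventually belongs to the relevant class. Its retained variances are at least of order $n^{-1}$, so S.2 shows that the diagonal entries of $\Gamma_n$ tend to one.

With probability tending to one, $\wh\psi_j=a_0e_j+a_1e_l$. By Lemma~\ref{l1}, $a_0\to1$ and $\sqrt n\,a_1$ has a nondegenerate normal limit, because the leading eigenfunctions of $\xi_j$ and $\xi_l$ have inner product $2^{-1/2}$. Consider
\[
\ip{X_0}{\wh\psi_j\otimes f_2}=a_0\ip{\xi_j}{f_2}+a_1\ip{\xi_l}{f_2},
\]
where the score curves are those of $X_0$. This is the $j$th profile score, or a linear combination of the globe scores in block $j$. Both of its terms have conditional standard deviation of exact order $n^{-1/2}$ in probability. The second term has conditional correlation tending to $\pm1$ with the first score of block $l$, while the first term has conditional correlation tending to zero with it. Hence $\Gamma_n$ does not tend to $I$ in probability along the subsequence.

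Along a further subsequence, $\Gamma_n$ converges in law to a random matrix $\Gamma$ with unit diagonal and $\PP(\Gamma\ne I)>0$. The statistic then has a limit law with variance $2\E\tr\Gamma^2$. This exceeds twice the number of terms, so the limit is not the stated chi-square law. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{t4}}

The main step is a Gaussian inequality. Its proof changes variables along an injective shift, a classical device for monotone shifts (\"Ust\"unel and Zakai, 2000). Our shift is a composition of two monotone maps and need not itself be monotone.

\begin{lemma}\label{l4}
Let $x$ be an $n\times p$ matrix of independent $N(0,1)$ variables, with $n\ge2$. Let $\mathcal M$ be a finite set of positive definite $p\times p$ matrices, and let $M=M(x)$ maximize $\tr(xMx^\top)$ over $\mathcal M$. Put $R=\|xMx^\top\|/\|xM\|$. Then
\begin{equation}\label{lap}
\E\exp\{-\theta(R-\sqrt{n-1})\}\le e^{\theta^2/4}\qquad\text{for all }\theta>0 .
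\end{equation}
\end{lemma}

\noindent{\it Proof.} Give matrices the Frobenius inner product. Let $\Omega$ be the set of $x$ for which the maximizer is unique and the largest singular value of $y=xM$ is simple. This set is open and has full measure. On $\Omega$, $y$ is the gradient of the strictly convex function $F(x)=\frac12\max_{M\in\mathcal M}\tr(xMx^\top)$. Let $u,v$ be leading unit singular vectors of $y$, with $yv=\|y\|u$. Then $g(x)=uv^\top$ is the gradient of the convex function $\|\cdot\|$ at $y$, and $g$ is smooth on $\Omega$. Fix $\tau>0$.

{\it The map $x\mapsto x+\tau g(x)$ is injective on $\Omega$.} If $x+\tau g=x'+\tau g'$, then
\[
\ip{x-x'}{y-y'}=-\tau\ip{g-g'}{y-y'}\le0
\]
by convexity of the norm. Strict convexity of $F$ forces $x=x'$.

{\it Its Jacobian is large.} The matrix $M$ is locally constant on $\Omega$. So the derivative of the map is $I+\tau\mathcal H\mathcal B$, where $\mathcal B$ is right multiplication by $M$ and $\mathcal H$ is the Hessian of $\|\cdot\|$ at $y$. The function $y'\mapsto|y'v|$ lies below $\|y'\|$ and touches it at $y$. Comparing Hessians gives $\mathcal H\succeq\Pi/\|y\|$, where $\Pi$ projects onto the $(n-1)$-dimensional space $\{av^\top:a\perp u\}$. Since $\Pi\mathcal B\Pi=(v^\top Mv)\Pi$,
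\[
\det(I+\tau\mathcal H\mathcal B)=\det(I+\tau\mathcal B^{1/2}\mathcal H\mathcal B^{1/2})\ge\Big(1+\tau\,\frac{v^\top Mv}{\|y\|}\Big)^{n-1}.
\]
Put $w=x^\top u$, so that $Mw=\|y\|v$. Then
\[
0<\ip xg=w^\top v=\frac{w^\top Mw}{\|y\|}\le R .
\]
Also $\|y\|^2=(v^\top Mw)^2\le(v^\top Mv)(w^\top Mw)$, which gives $v^\top Mv/\|y\|\ge1/R$.

{\it Change of variables.} The image of $\Omega$ has Gaussian measure at most one, and $\ip gg=1$. Therefore
\[
1\ge\E\big\{e^{-\tau\ip xg-\tau^2/2}\det(I+\tau\mathcal H\mathcal B)\big\}\ge\E e^{\ell(R)},
\]
where $\ell(r)=(n-1)\log(1+\tau/r)-\tau r-\tau^2/2$.

The function $\ell$ is convex on $(0,\infty)$. It equals $k(r+\tau)-k(r)$, where $k(r)=(n-1)\log r-r^2/2$. Put $m=\sqrt{n-1}$, so that $k'(m)=0$ and $k''\le-2$ on $(0,m]$. Given $\theta>0$, choose $r_0\in(0,m)$ with $k'(r_0)=\theta$, and take $\tau=m-r_0$. Then $\ell'(r_0)=-\theta$ and $\ell(r_0)=k(m)-k(r_0)\ge\tau^2$. By convexity,
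\[
\ell(R)\ge\tau^2-\theta(R-r_0)=\tau^2-\theta\tau-\theta(R-m)\ge-\theta^2/4-\theta(R-m).
\]
This proves \eqref{lap}. \qed

\medskip\noindent{\it Proof of Theorem~\ref{t4}.} If $X=x\,e\otimes f$ with $x\sim N(0,1)$, then $\TM$ has the law of $t_n^2$. This gives the lower bound.

For the upper bound, write the Karhunen--Lo\`eve expansion as $X_i=\sum_ax_{ia}\varphi_a$, with independent standard normal $x_{ia}$ and $\sum_a\|\varphi_a\|^2<\infty$. Some $\varphi_a$ may be zero. For a unit curve $\psi$, put
\[
\mathbf A(\psi)=\big(\ip{X_i^*\psi}{X_l^*\psi}\big)_{1\le i,l\le n},\qquad
\mathbf Y(\psi)=\big(\ip{X_i^*\psi}{\varphi_a^*\psi}\big)_{1\le i\le n,\ a\ge1}.
\]
Write $\mathbf A$ and $\mathbf Y$ for their values at $\wh\psi_1$, and let $R=\|\mathbf A\|/\|\mathbf Y\|$. Both matrices are almost surely nonzero. We have $n\wh\lambda_{11}=\|\mathbf A\|$ and $\wh\phi_{11}=\|\mathbf A\|^{-1/2}\sum_iu_iX_i^*\wh\psi_1$ for a unit vector $u$. The conditional variance of the studentized score is therefore
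\begin{equation}\label{cv}
\frac{\sum_a\ip{\varphi_a^*\wh\psi_1}{\wh\phi_{11}}^2}{\wh\lambda_{11}}=\frac{n|\mathbf Y^\top u|^2}{\|\mathbf A\|^2}\le\frac n{R^2}.
\end{equation}

We next show that this $R$ satisfies \eqref{lap}. First, $R$ does not depend on how ties are broken. The quantity $\frac12\max_{\|\psi\|=1}\tr\mathbf A(\psi)$ is convex in each $x_{ia}$, and so is almost surely differentiable in each. Its partial derivative then equals $\mathbf Y(\psi)_{ia}$ for every maximizer $\psi$. Thus all maximizers give the same $\mathbf Y$. They also give the same $\mathbf A$, since $\mathbf A_{il}=\sum_a\mathbf Y_{ia}x_{la}$.

Take a dense sequence $\psi^{(1)},\psi^{(2)},\dots$ of unit curves. Apply Lemma~\ref{l4} to $x=(x_{ia})_{1\le i\le n,\,a\le p}$ and the set of matrices
\[
M_\psi=\big(\ip{\varphi_a^*\psi}{\varphi_b^*\psi}\big)_{a,b\le p}+p^{-2}I_p,\qquad\psi\in\{\psi^{(1)},\dots,\psi^{(p)}\}.
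\]
As $p\to\infty$, almost surely the truncated expansions converge in $L^2$ and $p^{-2}\tr(xx^\top)\to0$. Hence $xM_\psi x^\top\to\mathbf A(\psi)$ and, after padding with zeros, $xM_\psi\to\mathbf Y(\psi)$, uniformly over unit $\psi$. The selected curves therefore asymptotically maximize $\tr\mathbf A(\psi)=n\ip{\wh G\psi}\psi$. Since $\wh G$ is compact and nonzero, their distance to its set of leading unit eigenfunctions tends to zero. So the ratios in Lemma~\ref{l4} converge almost surely to $R$, and Fatou's lemma gives \eqref{lap}.

Finally, log-concavity of $1-\Phi$ gives $2\{1-\Phi(zr)\}\le\alpha e^{\kappa(1-r)}$ for all $r$. By \eqref{cv},
\[
\PP(\TM>z^2)\le2\,\E\{1-\Phi(zR/\sqrt n)\}\le\alpha e^{\kappa}\,\E e^{-\kappa R/\sqrt n}.
\]
Apply \eqref{lap} with $\theta=\kappa/\sqrt n$. \qed

\subsection*{S.6\quad Proof of Theorem~\ref{t5}}

Use Example~\ref{e3}, and let $w_a$ be the mean of $x_a^2$ over $X_1,\dots,X_n$. Because the functions $g$ are orthonormal, the sample marginal covariance in $s$ is diagonal, with entry $2\sum_bw_b-w_a$ at $e_a$. The first stage therefore selects $e_{\hat a}$, where $\hat a$ minimizes $w_a$.

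The second-stage covariance is also diagonal. Its entries are $w_{\hat a}$ at $f_0$ and $2w_b/q$ at $f_{br}$ for $b\ne\hat a$. On the event $q\min_aw_a>2\max_aw_a$, the second stage selects $f_0$ and the third selects $g_{\hat a}$. On this event $\TM_3=Z^2/\min_aw_a$, where $Z$ is the value of $x_{\hat a}$ in $X_0$. The variable $Z$ is standard normal and independent of the $w_a$.

For fixed $n$ and $p$, the probability of the event tends to one as $q\to\infty$. Hence, for every $p$,
\[
\sup_C\PP_C(\TM_3>c)\ge\PP\Big(Z^2>c\min_{a\le p}w_a\Big).
\]
The $w_a$ are independent $\chi_n^2/n$ variables, so the right side tends to one as $p\to\infty$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Benko, M., H\"ardle, W., and Kneip, A. (2009). Common functional principal components. {\it Ann. Statist.} 37, 1--34.
\item Chen, K., Delicado, P., and M\"uller, H.-G. (2017). Modelling function-valued stochastic processes, with applications to fertility dynamics. {\it J. R. Stat. Soc. B} 79, 177--196.
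\item Fremdt, S., Horv\'ath, L., Kokoszka, P., and Steinebach, J. G. (2014). Functional data analysis with increasing number of projections. {\it J. Multivariate Anal.} 124, 313--332.
\item Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. {\it J. R. Stat. Soc. B} 67, 427--444.
\item Horv\'ath, L., Kokoszka, P., and Reeder, R. (2013). Estimation of the mean of functional time series and a two-sample problem. {\it J. R. Stat. Soc. B} 75, 103--122.
\item Koltchinskii, V., and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. {\it Bernoulli} 23, 110--133.
\item Koner, S., Park, S. Y., and Staicu, A.-M. (2021). PROFIT: Projection-based test in longitudinal functional data. arXiv:2104.11355.
\item L\"auter, J., Glimm, E., and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores. {\it Ann. Statist.} 26, 1972--1988.
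\item Lee, S., Zou, F., and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. {\it Ann. Statist.} 38, 3605--3629.
\item Lynch, B., and Chen, K. (2018). A test of weak separability for multi-way functional data, with application to brain connectivity studies. {\it Biometrika} 105, 815--831.
\item Paindaveine, D., Remy, J., and Verdebout, T. (2020). Testing for principal component directions under weak identifiability. {\it Ann. Statist.} 48, 324--345.
\item Park, S. Y., and Staicu, A.-M. (2015). Longitudinal functional data analysis. {\it Stat} 4, 212--226.
\item Trefethen, L. N., and Embree, M. (2005). {\it Spectra and Pseudospectra}. Princeton University Press.
\item \"Ust\"unel, A. S., and Zakai, M. (2000). {\it Transformation of Measure on Wiener Space}. Springer.
\item Yang, J., Zhang, T., Liu, C., Yuen, K. C., and Liu, A. (2019). Profile and globe tests of mean surfaces for two-sample bivariate functional data. arXiv:1902.10570.
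\end{list}

\end{document}
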